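# Crowdsourced Clustering: When the Adjacency Matrix Forgets Its Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A triangle query asks a crowd worker to partition three items. The answer is usually split into three pairwise votes and entered into a matrix, which does not record which votes were cast together. We ask what this step loses. For $n$ items, a fixed number of clusters and weakly informative workers, the answer changes at $n^{3/2}$ queries. With fewer queries, the vote counts retain asymptotically all the information about the clusters. With more, they have the same limiting mutual information and optimal error as *independent* edge queries of equal reliability, and this can be strictly worse than keeping the triangles. For two clusters we obtain the sharp recovery threshold on both sides of the transition, and show that spectral clustering attains the second threshold. For queries of $s$ items the transition is at $n^{2s/(s+1)}$.

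## 1 Introduction

Non-expert workers who cannot name the species of a bird can often tell which birds look alike. Vinayak and Hassibi [1] proposed showing such workers random triples of items and asking them to group each triple. The three resulting edges are written into an adjacency matrix, which is then clustered.

These three edges are dependent. In the recovery guarantee of [1], the dependence costs a constant factor. But it can also help, because a worker's votes on two pairs indicate how much to trust the vote on the third. To use this directly, one must know which three votes belong together, and the matrix does not store that. An algorithm might still recover the benefit, for instance by examining the triangles of the matrix. We determine when this is possible.

### 1.1 Our Contribution

We consider the most informative version of the matrix, the *tally*, which holds the numbers of "same" and "different" votes on each pair. Let $T$ be the number of queries.

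1. If $T\gg n^{3/2}$, the tally is worth exactly $3T$ independent edges, in both limiting mutual information and optimal error (Theorem 1). This holds for every fixed number of clusters and places no limit on computation.
2. If $T\ll n^{3/2}$, the tally is as informative as the full list of answers (Theorem 2).
3. With two clusters, crossing the transition raises the leading constant in the required number of queries by exactly 20% in the one-coin model of [1]. It costs nothing in the conditional block model of [1]. For some workers the loss is unbounded.

We also give a spectral algorithm (Theorem 3) and treat larger queries (Theorem 4).

### 1.2 Problem Setup

The labels $x_1,\dots,x_n$ are independent and uniform on $[K]$, with $K\ge2$ fixed. We draw $T$ independent, uniformly random ordered triples of distinct items. The answer $y$ to a triple $t$ is one of its five partitions. Write $\tau=(t,y)$ for an answered query and $\xi=(\tau_1,\dots,\tau_T)$ for the full list.

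For a pair $e\subset t$, the *vote* $y_e$ is 1 if $y$ joins the pair and 0 otherwise. The tally $N(e,v)$ counts the votes of value $v$ on $e$. The adjacency matrix of [1] is a randomized function of $N$, so our impossibility results apply to it too.

For $e=\{i,j\}$, let
$$b_e(x)=\frac{K\mathbf 1\{x_i=x_j\}-1}{\sqrt{K-1}},$$
which has mean 0 and variance 1. We judge data $\mathcal D$ by the mutual information $I(x;\mathcal D)$, in nats, and by the optimal error
$$\operatorname{mmse}(\mathcal D)=\binom n2^{-1}\sum_e\mathbb E\operatorname{Var}\big(b_e(x)\mid\mathcal D\big)\in[0,1].$$
*Weak recovery* is possible if $\limsup\operatorname{mmse}(\mathcal D)<1$.

### 1.3 Related Works

[1] introduced triangle queries, and [2] clusters the answers through tensor embeddings. These works study particular algorithms. We bound all algorithms that see only pairwise votes.

[3, 4] study exact recovery in hypergraph block models from pairwise counts. [5] shows that at logarithmic degree those counts determine the hypergraph. The closest work is [6], which shows that a random $s$-uniform hypergraph can be reconstructed from its pairwise counts up to $n^{2s/(s+1)+o(1)}$ hyperedges, and not even partially beyond that. [7] treats noisy projections. Our exponent is that of [6], and Theorem 2 uses its idea of reading hyperedges off cliques. Theorem 1 does not follow from the failure of reconstruction. The labels contain only $O(n)$ bits, so a vanishing fraction of the information in the hidden triples could still reveal them.

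[8, 9, 10] compute the mutual information of block models and low-rank matrix models and reduce it to the Gaussian case. They require conditionally independent entries. Our tally is not close to such a model in total variation: for example, every item receives an even number of votes.

Our proof uses entropy counting in the style of Radhakrishnan and Linial–Luria [11, 12], and Lindeberg replacement as in [8, 13]. The new step applies the counting argument to many samples from the posterior at once.

## 2 Models

### 2.1 Triangle Observation Model

Given the labels and triples, the answers are independent. As in the homogeneous models of [1], the confusion matrix depends only on the true partition of the triple and is symmetric in the three positions. Write it as
$$\Pr(y\mid x_t)=\pi(y)\big(1+\varepsilon g(y,x_t)\big),\tag{2.1}$$
where $\pi$ is the marginal law of an answer. Thus $g$ has mean zero over $y\sim\pi$, and also over the labels. We abbreviate $g(y,x_t)$ to $g(\tau,x)$.

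Both $\pi$ and $g$ may depend on $n$. We assume that they converge, that the limit of $\pi$ is positive, and that
$$\varepsilon\to0,\qquad T\varepsilon^2/n\to c\in(0,\infty).\tag{2.2}$$
This is the scale at which the clusters first become recoverable. Let $\rho=\pi(y_e=1)$. Let $p_T$ and $q_T$ be the probabilities of a "same" vote within and between clusters.

### 2.2 Two Benchmarks

**Independent edges.** We query $3T$ independent uniform pairs. Each is answered independently, with the same probabilities $p_T,q_T$.

**Gaussian model.** We observe $Y_e=\sqrt{\lambda/n}\,b_e(x)+Z_e$ for all pairs, with independent standard normal $Z_e$. The kernel $b$ is positive semidefinite of rank $K-1$. By the finite-rank theorem of [10], the limit
$$J(\lambda)=\lim_{n\to\infty} I(x;Y)/n$$
exists and is given by a finite-dimensional variational formula. It is concave in $\lambda$.

Put $m(\lambda)=4J'(\lambda)$, with $m(0)=1$. Statements involving $m$ are made only where this derivative exists, which excludes at most countably many $\lambda$. For $K=2$ it exists everywhere, and $m(\lambda)<1$ exactly when $\lambda>1$ [8, 10].

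## 3 Value of a Query

For functions of an answer and three labels, define
$$\langle f,f'\rangle_y=\mathbb E_{z\in[K]^3}f(y,z)f'(y,z),\qquad \langle f,f'\rangle=\sum_y\pi(y)\langle f,f'\rangle_y.$$
Set $\phi(y,e)=\langle g,b_e\rangle_y$ and $a(v)=\mathbb E_\pi[\phi(y,e)\mid y_e=v]$. By label symmetry,
$$\mathbb E[g(y,z)\mid z_e]=\phi(y,e)\,b_e(z).\tag{3.1}$$
The functions
$$g_\Delta=\sum_{e}\phi(y,e)\,b_e,\qquad g_E=\sum_e a(y_e)\,b_e$$
are orthogonal projections of $g$. The first weights each pair using the whole answer. The second uses only the vote on that pair. Define
$$\lambda_\Delta=\lim\frac{2T\varepsilon^2\|g_\Delta\|^2}{n},\qquad 
\lambda_E=\lim\frac{2T\varepsilon^2\|g_E\|^2}{n}=\lim\frac{6T(K-1)(p_T-q_T)^2}{nK^2\rho(1-\rho)}.$$
We always have $\lambda_\Delta\ge\lambda_E$, since $\|g_\Delta\|^2-\|g_E\|^2=3\,\mathbb E\operatorname{Var}(\phi\mid y_e)$. For $K=2$, the function $g(y,\cdot)$ is an even, centered function of three signs, so $g=g_\Delta$.

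**One-coin model.** The answer is correct with probability $1-\zeta$ and is otherwise a uniformly random wrong answer. Take $\varepsilon=1-5\zeta/4$. Then $p_T-q_T=\varepsilon$ and $\rho\to2/5$, and $g(y,z)$ tends to five times the centered indicator that $y$ is the partition of $z$. Substitution gives
$$\lambda_E=\frac{25c(K-1)}{K^2},\qquad \frac{\lambda_\Delta}{\lambda_E}=\frac{12}5\Big(1-\frac3K+\frac4{K^2}\Big).$$

**Conditional block model.** Three independent votes with densities $p,q$ are conditioned to form a partition. Fix $q\in(0,1)$ and take $\varepsilon=\log\frac{p(1-q)}{q(1-p)}\to0$. Then $g$ tends to a multiple of $\sum_e(y_e-\rho)b_e$, so $\lambda_\Delta=\lambda_E$.

**Uninformative votes.** Take $K=2$ and $\pi$ uniform. Let $\phi(y,e)$ be $1$, $-1$ or $2$ according as $y$ has one, two or three blocks. Then $a\equiv0$, so $\lambda_E=0<\lambda_\Delta$.

## 4 Recovery from the Tally

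**Theorem 1.** *If $T/n^{3/2}\to\infty$, then*
$$I(x;N)/n\to J(\lambda_E),\qquad \operatorname{mmse}(N)\to m(\lambda_E).$$
*The same two limits hold for $3T$ independent edges.*

**Theorem 2.** *If $T/n^{3/2}\to0$, then $I(x;N)=I(x;\xi)-o(n)$, and*
$$\liminf I(x;N)/n\ge J(\lambda_\Delta),\qquad \limsup\operatorname{mmse}(N)\le m(\lambda_\Delta).$$
*For $K=2$, both quantities converge to these bounds, and the full list $\xi$ has the same limits at every growth rate of $T$.*

For two clusters, weak recovery is therefore possible exactly under the following conditions.

| Data | $T\ll n^{3/2}$ | $T\gg n^{3/2}$ |
|---|---|---|
| Full list of triangles | $\lambda_\Delta>1$ | $\lambda_\Delta>1$ |
| Tally | $\lambda_\Delta>1$ | $\lambda_E>1$ |
| $3T$ independent edges | $\lambda_E>1$ | $\lambda_E>1$ |

To illustrate, take the one-coin model. The threshold for the tally is $T=\frac{2}{15}n/\varepsilon^2$ when $\varepsilon\gg n^{-1/4}$, and $T=\frac4{25}n/\varepsilon^2$ when $\varepsilon\ll n^{-1/4}$. Observing a fixed fraction of all pairs, as in the simulations of [1], requires $T\gg n^{3/2}$.

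Let $W$ be the symmetric matrix with zero diagonal and entries $W_e=(1-\rho)N(e,1)-\rho N(e,0)$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

**Theorem 3.** *Let $K=2$, with labels $\pm1$. Suppose $p_T>q_T$, $\lambda_E>1$ and $T/(n\log^4n)\to\infty$. Then a unit top eigenvector $u$ of $\Pi W\Pi$ satisfies $\langle u,x\rangle^2/n\to1-1/\lambda_E$ in probability.*

Above the transition, then, no method based on the tally has a better threshold than spectral clustering.

**Theorem 4.** *Consider (2.1)–(2.2) for queries of a fixed size $s\ge3$, with $g_E$ summed over all $\binom s2$ pairs and $\lambda_E=\lim 2T\varepsilon^2\|g_E\|^2/n$. Theorem 1 and the first assertion of Theorem 2 hold with $n^{3/2}$ replaced by $n^{2s/(s+1)}$ and $3T$ by $\binom s2T$.*

The main difficulty is the converse in Theorem 1. Its key idea is as follows. Counting the ways to regroup the votes of $B$ queries into triangles determines entropies up to an error $o(B)$. The information about the labels is only of order $\varepsilon^2B$, far below this error. We therefore draw about $\varepsilon^{-2}$ independent labelings from the posterior. Together they carry information of order $B$, which counting can detect. Dividing by the number of samples gives a bound with the correct constant. Full proofs are in the Supplementary Material.

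## 5 Summary

Dependence among the votes of a triangle query can only raise its value in our setting. The tally keeps this gain below $n^{3/2}$ queries and loses all of it above. We have not treated the window $T\asymp n^{3/2}$ or a growing number of clusters. The triangle block model of [1] is also outside our setting, since it remains informative even when $p=q$.

# Supplementary Material: Proof Details

Let $\sigma$ be the law of a uniform triple with an independent answer drawn from $\pi$. Let $P_x$ be the law of the queries given $x$, let $P=\mathbb E_xP_x$, and let $P_0$ be the product of copies of $\sigma$. Each single query has law $\sigma$ under $P$. A superscript denotes the law of a statistic, $H$ is entropy, and $D$ is relative entropy. Constants depend only on the model.

For $f\in\{g_E,g_\Delta\}$, define the *score* and the tilted law by
$$S(x')=\varepsilon\sum_i f(\tau_i,x'),\qquad d\widetilde P_{x'}\propto \exp(S(x'))\,dP_0.$$
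The tilted law is a product over queries. When $f=g_E$, the score is a function of the tally.

## A The Tally Retains Only the Edge Score

**Proposition 1.** *If $T\gg n^{3/2}$ and $f=g_E$, then $\mathbb E_xD(P_x^N\|\widetilde P_x^N)=o(n)$.*

### A.1 Reduction to a Small Batch

Choose $B_0$ with $n^{3/2}\ll B_0\ll\min(T,n^2)$. Split the queries into batches of sizes between $B_0$ and $2B_0$. The batches are independent under both $P_x$ and $\widetilde P_x$, and $N$ is the sum of their tallies. By data processing, it suffices to prove a bound $o(\varepsilon^2B)$ for one batch of size $B$, whenever
$$n^{3/2}\ll B\ll n^2,\qquad \varepsilon^2B=o(n).$$
For the rest of Section A, $\xi$ and $N$ refer to this batch.

The chain rule gives
$$\mathbb E D(P_x^N\|P_0^N)\le\mathbb ED(P_x\|P_0)-I(x;\xi\mid N)=\tfrac12B\varepsilon^2\|g\|^2-I(x;\xi\mid N)+O(B\varepsilon^3).$$
We have $\mathbb ES(x)=B\varepsilon^2\|g_E\|^2$. The expected log normalizer of $\widetilde P_x$ is $\frac12B\varepsilon^2\|g_E\|^2+O(B\varepsilon^3)$. Put $r=g-g_E$, so that $\|r\|^2=\|g\|^2-\|g_E\|^2$. Since $S$ is a function of $N$,
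$$\mathbb ED(P_x^N\|\widetilde P_x^N)\le\tfrac12B\varepsilon^2\|r\|^2-I(x;\xi\mid N)+O(B\varepsilon^3).$$
It remains to prove
$$I(x;\xi\mid N)\ge\tfrac12B\varepsilon^2\big(\|r\|^2-o(1)\big).\tag{A.1}$$

### A.2 The Posterior of a Small Batch

**Lemma 1.** *(i) $D(P\|P_0)\to0$.*

*(ii) Fix $j$, condition on the values of $\tau_1,\dots,\tau_j$, and let $V$ be the set of their items. The posterior density of $x_V$ given $\xi$, relative to the uniform law, is*
$$1+\varepsilon\sum_{i\le j}g(\tau_i,x)+o_P(\varepsilon),$$
*uniformly over the conditioned values.*

*Proof.* Let $x,x'$ be independent labelings, and let $\nu$ be the empirical law of the pairs $(x_i,x_i')$. Take a bounded function of a fixed number of these pairs whose conditional mean given any one pair is zero. Let $\Psi$ be its average over all tuples of distinct items.

Up to $O(1/n)$, $\Psi$ is a polynomial in $\nu$ whose value and first derivatives vanish at the uniform law. Hence $|\Psi|\le C(\|\nu-\mathrm{unif}\|^2+1/n)$, and Hoeffding's inequality gives
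$$\|\Psi\|_{L^k}\le Ck/n\qquad(k\ge1).\tag{A.2}$$

Let $L_x=dP_x/dP_0$ for any $B'\le B$ queries. Then
$$\mathbb E_{P_0}L_xL_{x'}=G:=(1+\varepsilon^2\Gamma)^{B'},\qquad\Gamma=\mathbb E_{\tau\sim\sigma}\,g(\tau,x)g(\tau,x').$$
By label symmetry, (A.2) applies to $\Gamma$. The binomial expansion yields
$$\|G-1\|_{L^2}\le\sum_{k\ge1}\frac{(B\varepsilon^2)^k}{k!}\Big(\frac{2Ck}n\Big)^k=O(B\varepsilon^2/n)=o(1).$$
Thus $\chi^2(P\|P_0)=\mathbb EG-1\to0$. This proves (i), and shows that $\mathbb E_xL_x\to1$ in probability.

Let $\psi(x_V)$ be bounded, centered and invariant under renaming the clusters. Then
$$\mathbb E_{P_0}\big(\mathbb E_x\psi(x_V)L_x\big)^2=\mathbb E\big[\psi(x_V)\psi(x_V')(G-1)\big].$$
Since $G$ is symmetric in the items, we may replace $\psi(x_V)\psi(x_V')$ by its average over all placements of $V$. That average satisfies (A.2). By Cauchy–Schwarz, the right side is $O(B\varepsilon^2/n^2)=o(\varepsilon^2)$.

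The posterior mean of $\psi$ is therefore $o_P(\varepsilon)$ under $P_0$, and by (i) also under $P$. The posterior is itself invariant under renaming clusters. So, given only the last $B-j$ queries, the density of $x_V$ is $1+o_P(\varepsilon)$.

Conditioning on the first $j$ queries changes the law of the others by a factor $1+O(\varepsilon)$. It multiplies the posterior by $\prod_{i\le j}(1+\varepsilon g(\tau_i,x))$, with normalizer $1+o_P(\varepsilon)$. This proves (ii). ∎

### A.3 Counting Regroupings

Regard a vote as a pair $\alpha=(e,v)$, and write $\alpha\in\tau$ if $\tau$ casts it. The next lemma compares a real query with an *accidental* triangle, whose votes come from three different queries.

**Lemma 2.** *Let $U$ be a finite random variable such that the law of $(\xi,U)$ is invariant under reordering the queries. Let $F(\tau,U)$ satisfy $|\log F|\le1$. Define*
$$F_{\rm real}=\mathbb E\log F(\tau_1,U),\qquad F_{\rm acc}=\sum_\tau\sigma(\tau)\,\mathbb E\big[F(\tau,U)\mid\alpha_j\in\tau_j\text{ for }j=1,2,3\big],$$
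*where $\alpha_1,\alpha_2,\alpha_3$ are the votes of $\tau$. Then*
$$I(U;\xi\mid N)\ge B\big(F_{\rm real}-\log F_{\rm acc}-o(1)\big).$$

*Proof.* Let $w(e,v)=\pi(y_e=v)/\binom n2$. A query drawn from $\sigma$ casts $\alpha$ with probability $3w(\alpha)$. Let $N_k$ be the tally of the first $k$ queries, and put
$$\Lambda=\mathbb E\sum_{k\le B}\sum_{\alpha\in\tau_k}\log\frac{N_k(\alpha)}{w(\alpha)}=\mathbb E\sum_\alpha\big[\log N(\alpha)!-N(\alpha)\log w(\alpha)\big].$$

Bound $H(N)$ by its cross-entropy with the multinomial law of $3B$ draws from $w$. This gives $H(N)\le\Lambda-\log(3B)!$. By Lemma 1(i), $H(\xi)=BH(\sigma)-o(1)$. Hence
$$H(\xi\mid N)\ge BH(\sigma)-\Lambda+\log(3B)!-o(1).\tag{A.3}$$

Next reveal the queries in reverse order. This gives $H(\xi\mid N,U)\le\sum_kH(\tau_k\mid N_k,U)$. Bound the $k$th term by the cross-entropy with the law proportional to
$$Q_k(\tau)=\sigma(\tau)F(\tau,U)\prod_{\alpha\in\tau}\frac{N_k(\alpha)}{w(\alpha)}.$$
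Jensen's inequality then gives
$$H(\xi\mid N,U)\le BH(\sigma)-BF_{\rm real}-\Lambda+\sum_{k\le B}\log\mathbb E\sum_\tau Q_k(\tau).\tag{A.4}$$

Expand $\prod_jN_k(\alpha_j)$ over the indices of the queries that cast the three votes. Note that $\prod_jw(\alpha_j)^{-1}=O(n^6)$. There are three contributions to $\mathbb E\sum_\tau Q_k(\tau)$.

- Distinct indices contribute at most $(1+O(\varepsilon))(3k)^3F_{\rm acc}$.
- If exactly two indices agree, that query contains the whole triple. The contribution is $O(k^2n^{-5}n^6)=O(k^2n)$.
- If all three agree, the contribution is $O(kn^{-3}n^6)=O(kn^3)$.

Since $k\le n^2$ and $F_{\rm acc}$ is bounded below,
$$\mathbb E\sum_\tau Q_k(\tau)\le(3k)^3F_{\rm acc}(1+C\varepsilon)(1+Cn^3/k^2).$$
Finally,
$$\sum_k\log(1+Cn^3/k^2)=O(n^{3/2})=o(B),\qquad \sum_{k\le B}3\log(3k)=\log(3B)!+O(\log B).$$
Subtracting (A.4) from (A.3) proves the lemma. ∎

### A.4 Proof of (A.1)

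Fix a small $\delta>0$ and let $d=\lfloor\delta/\varepsilon^2\rfloor$. Let $U=(x^1,\dots,x^d)$ consist of independent samples from the posterior given $\xi$. Each $(x^i,\xi)$ has the law of $(x,\xi)$. Therefore
$$I(U;\xi\mid N)=H(U\mid N)-dH(x\mid\xi)\le d\,I(x;\xi\mid N).\tag{A.5}$$

For $\tau=(t,y)$, set
$$X(\tau,U)=\varepsilon\sum_{i\le d}r(\tau,x^i)-\delta\langle r,g_E\rangle_y-\tfrac\delta2\|r\|_y^2,$$
and let $\log F$ be $X$ clipped to $[-1,1]$.

Suppose the posterior density of $x_t$ is $1+\varepsilon h+o_P(\varepsilon)$, with $h$ bounded. Given $\xi$, the summands of $X$ are independent and of size $O(\varepsilon)$. Recall that $r(y,\cdot)$ has mean zero under uniform labels. By the central limit theorem, expectations of bounded Lipschitz functions of $X$ agree, up to $o(1)$, with those under
$$\mathcal N\Big(\delta\langle r,h-g_E\rangle_y-\tfrac\delta2\|r\|_y^2,\ \ \delta\|r\|_y^2\Big).$$
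This Gaussian has mean and variance $O(\delta)$. Clipping therefore changes its mean and its exponential moment by $O(\delta^2)$.

**Real queries.** For $\tau=\tau_1$, Lemma 1(ii) gives $h=g(y,\cdot)$. Thus $h-g_E=r$, and
$$F_{\rm real}\ge\tfrac\delta2\|r\|^2-C\delta^2-o(1).$$

**Accidental triangles.** Condition on $\alpha_j=(e_j,y_{e_j})\in\tau_j$ for $j=1,2,3$. Up to a factor $1+O(\varepsilon)$, these three queries are independent draws from $\sigma$, each conditioned to cast its vote. With probability $1-o(1)$, the third item of each lies outside $t$. Lemma 1(ii) and (3.1) then give
$$h=\sum_j\phi(y^{(j)},e_j)\,b_{e_j},$$
where $y^{(j)}$ is the answer in $\tau_j$.

By the definition of $a$, the $j$th coefficient has mean $a(y_{e_j})+o(1)$. Hence $\mathbb Eh=g_E(y,\cdot)+o(1)$, and
$$F_{\rm acc}\le\mathbb E\exp\big(\delta\langle r,h-g_E\rangle_y\big)+C\delta^2+o(1)\le1+C'\delta^2+o(1).$$

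Lemma 2 and (A.5) now give
$$I(x;\xi\mid N)\ge B\varepsilon^2\big(\tfrac12\|r\|^2-C\delta-o(1)\big).$$
Let $n\to\infty$ and then $\delta\to0$. This proves (A.1) and Proposition 1. ∎

## B Comparison with the Gaussian Model

**Proposition 2.** *Let $(\mathcal D,f,\lambda)$ be $(N,g_E,\lambda_E)$ or $(\xi,g_\Delta,\lambda_\Delta)$. Then*
$$\liminf I(x;\mathcal D)/n\ge J(\lambda),\qquad\limsup\operatorname{mmse}(\mathcal D)\le m(\lambda).$$
*If also $\mathbb E_xD(P_x^{\mathcal D}\|\widetilde P_x^{\mathcal D})=o(n)$, both quantities converge to these bounds. The same statements hold for independent edges, with $f=a(y_e)b_e$ and $\lambda=\lambda_E$.*

*Proof.* Let $\mathcal B$ be the set of labelings whose cluster sizes are all within $n^{2/3}$ of $n/K$. Condition on $x\in\mathcal B$. This changes mutual informations by $o(n)$ and errors by $o(1)$.

Let $R(x',x'')$ be the average of $b_e(x')b_e(x'')$ over all pairs. On $\mathcal B$ we have $R(x',x')=1+o(1)$. For a random score $S$, define
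$$\Phi[S]=\mathbb E\Big[S(x)-\log\frac1{|\mathcal B|}\sum_{x'\in\mathcal B}\exp S(x')\Big].$$
By the cross-entropy bound, $\Phi[S]$ is at most the information about $x$ in any data that determine $S$.

The Gaussian model at strength $\eta$ has score $S^G_\eta(x')=\sqrt{\eta/n}\sum_eY_eb_e(x')$. Its log likelihood ratio against pure noise is $S^G_\eta-n\eta/4+o(n)$, uniformly on $\mathcal B$. Hence $\Phi[S^G_\eta]=nJ(\eta)+o(n)$.

**Step 1: replacement.** Keep each vote independently with probability $\theta$, and let $S_\theta$ be the sum of the corresponding terms of $S$. Let $\Delta$ be one query's contribution, and put $\kappa=n\lambda/(2T)$. Uniformly on $\mathcal B$,
$$\mathbb E[\Delta(x')\mid x]=\theta\kappa R(x,x')+o(\varepsilon^2),$$
$$\mathbb E[\Delta(x')\Delta(x'')\mid x]=\theta\kappa R(x',x'')+o(\varepsilon^2).$$
For the first identity, average over the third item, then use (3.1) and $\langle g,f\rangle=\|f\|^2$. For the second, any cross term $b_e(x')b_{e'}(x'')$ with $e\ne e'$ involves an item lying in only one of the two pairs. Averaging over that item gives $o(1)$, by balance.

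Let $\mu$ be the law on $\mathcal B$ proportional to the exponential of the rest of the score. Given $x$, it is independent of $\Delta$. Put
$$\operatorname{err}(\mu)=\binom n2^{-1}\sum_e\mathbb E\big(b_e(x)-\mu(b_e)\big)^2.$$
By Taylor expansion, adding $\Delta$ changes $\Phi$ by
$$\mathbb E\big[\Delta(x)-\mu(\Delta)-\tfrac12\operatorname{Var}_\mu\Delta\big]+O(\varepsilon^3)=\tfrac12\theta\kappa\operatorname{err}(\mu)+o(\varepsilon^2).\tag{B.1}$$

An independent Gaussian score of strength $\theta\lambda/T$ has the same two moments, up to $o(\varepsilon^2)$. It also satisfies (B.1). Indeed, for $u\in[0,1]$ the third derivative of $\log\mu(\exp u\Delta)$ is bounded by
$$8\,\mu\big(|\Delta|^3\exp u\Delta\big)\,\mu\big(\exp(-u\Delta)\big),$$
whose expectation is $O(\varepsilon^3)$ by Cauchy–Schwarz. Replacing the $T$ queries one at a time gives
$$\Phi[S_\theta+S^G_\eta]=nJ(\theta\lambda+\eta)+o(n).\tag{B.2}$$
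Taking $\theta=1$ and $\eta=0$ proves the lower bound on $I(x;\mathcal D)$.

**Step 2: an estimator.** Give each query its own retention probability. The increment in (B.1) is a polynomial of degree at most three in that probability, and the error is uniform on $[0,1]$. We may therefore differentiate. Restoring one query changes $\mu$ by a factor $1+O(\varepsilon)$. Summing over queries gives
$$\frac{d}{d\theta}\Phi[S_\theta]=\frac{n\lambda}4\operatorname{err}(\mu_\theta)+o(n),\qquad\mu_\theta\propto\exp S_\theta.\tag{B.3}$$

The law $\mu_\theta$ can be computed from $\mathcal D$ and independent coins, so $\operatorname{err}(\mu_\theta)\ge\operatorname{mmse}(\mathcal D)$. For $\lambda>0$, integrating over $[1-\delta,1]$ and using (B.2) gives
$$\limsup\operatorname{mmse}(\mathcal D)\le4\,\frac{J(\lambda)-J((1-\delta)\lambda)}{\delta\lambda}.$$
Now let $\delta\to0$. For $\lambda=0$ the bound is trivial.

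**Step 3: the converse.** Let $Q$ be the average of $\widetilde P_{x'}^{\mathcal D}$ over $x'\in\mathcal B$. The log normalizer of $\widetilde P_{x'}$ is $n\lambda/4+o(n)$, uniformly on $\mathcal B$. Under the additional hypothesis,
$$I(x;\mathcal D)\le\mathbb E\log\frac{dP_x^{\mathcal D}}{dQ}=\mathbb ED(P_x^{\mathcal D}\|\widetilde P_x^{\mathcal D})+\Phi[S]+o(n)=nJ(\lambda)+o(n).$$

Let $Y$ be an additional Gaussian observation of strength $\eta$. By (B.2), $I(x;\mathcal D,Y)\ge nJ(\lambda+\eta)-o(n)$. The capacity bound for the Gaussian channel then gives
$$n\big(J(\lambda+\eta)-J(\lambda)\big)-o(n)\le I(x;Y\mid\mathcal D)\le\frac{n\eta}4\operatorname{mmse}(\mathcal D).$$
Let $n\to\infty$ and then $\eta\to0$.

For independent edges, use $3T$ one-vote queries and $\kappa=n\lambda/(6T)$. There are no cross terms, and the argument is otherwise unchanged. ∎

## C Proofs of the Theorems

### C.1 Theorem 1

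For the tally, combine Propositions 1 and 2. For independent edges, the true and tilted densities of one query differ by $O(\varepsilon^2)$. The total relative entropy is $O(T\varepsilon^4)=o(n)$, so Proposition 2 applies at every growth rate of $T$. ∎

### C.2 Theorem 2

Call a query *isolated* if each of its pairs has exactly one vote and lies in exactly one triangle of the graph of voted pairs. Any triangle with these properties is a query, and its votes determine its answer. So $N$ determines the set $\mathcal I$ of isolated queries with their answers.

A query fails to be isolated exactly when another query shares one of its pairs, or two other queries close a new triangle over one of its pairs. This has probability $O(T/n^2+T^2/n^3)=o(1)$.

Isolation depends only on the list $\mathbf t$ of triples, which is independent of $x$. The likelihood of $(\mathbf t,\mathcal I)$ depends on $x$ only through the queries in $\mathcal I$. Hence $I(x;\mathbf t,\mathcal I)=I(x;\mathcal I)\le I(x;N)$. Given $\mathbf t$, each remaining answer adds $O(\varepsilon^2)$ information. Thus
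$$I(x;\xi)-I(x;N)=o(T\varepsilon^2)=o(n).$$
Proposition 2, applied to $\xi$, gives the information bound.

For the error bound, repeat Step 2 with $f=g_\Delta$, using only isolated queries. We check that its two inputs remain valid.

Given $\mathbf t$, deleting one query changes $\Phi$ by $O(\varepsilon^2)$. Since $o(T)$ queries are deleted in expectation, (B.2) still holds.

Each non-isolated query has a witness consisting of at most two other queries. So there are at most two queries whose removal would isolate it. By symmetry, with probability $1-o(1)$, query $i$ is isolated and its removal changes the status of no other query. On this event, the rest of the score agrees with the one computed without query $i$, which is independent of that query given $x$. The exceptional event depends only on $\mathbf t$, so it contributes $o(\varepsilon^2)$ to (B.1). Hence (B.3) also holds, and $\limsup\operatorname{mmse}(N)\le m(\lambda_\Delta)$.

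If $K=2$, then $g=g_\Delta$, so $D(P_x\|\widetilde P_x)=O(T\varepsilon^4)=o(n)$. Proposition 2 gives both limits for $\xi$. Data processing gives the matching bounds for $N$. ∎

### C.3 Theorem 3

We use two known results.

**(a)** [14, Corollary 2.6] Let $X$ be a deterministic symmetric $n\times n$ matrix plus a sum of independent centered symmetric matrices of norm at most $L$. Let $G$ be Gaussian with the same mean and covariance. Put
$$v^2=\|\mathbb E(X-\mathbb EX)^2\|,\qquad v_*^2=\sup_{\|u\|=\|u'\|=1}\operatorname{Var}\langle u,Xu'\rangle.$$
With probability at least $1-n\exp(-t)$,
$$|\lambda_{\max}(X)-\lambda_{\max}(G)|\le C\big(v_*t^{1/2}+L^{1/3}v^{2/3}t^{2/3}+Lt\big).$$

**(b)** [15] Add a rank-one matrix with eigenvalue $\gamma>1$ to a GOE matrix with off-diagonal variance $1/n$. The top eigenvalue of the sum tends to $\gamma+1/\gamma$.

Fix $x\in\mathcal B$. Put $r_T=3T/\binom n2$, $\bar x=\Pi x/\|\Pi x\|$, and
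$$X=\Pi W\Pi\big/\sqrt{nr_T\rho(1-\rho)}.$$
Off the diagonal, $\mathbb EW_{ij}=\frac12r_T(p_T-q_T)x_ix_j+o(r_T\varepsilon)$ uniformly. So $\|\mathbb EX-\sqrt{\lambda_E}\,\bar x\bar x^\top\|\to0$.

Let $M$ be the item–pair incidence matrix, and let $\beta$ be the covariance under $\pi$ of two votes in one answer. Bounding row sums shows that the covariance matrix of $(W_e)_e$ is
$$r_T\rho(1-\rho)I+\frac{r_T\beta}{n-2}M^\top M+o(r_T)$$
in operator norm. For $z\in\mathbb R^n$, the vector $M^\top z$ represents the matrix $z\mathbf 1^\top+\mathbf 1z^\top-2\operatorname{diag}z$. Conjugation by $\Pi$ leaves only $-2\Pi(\operatorname{diag}z)\Pi$. The middle term therefore contributes $O(r_T/n)$ after conjugation.

Thus the covariance of $X$ is within $o(1/n)$ of that of $\Pi G_0\Pi$, where $G_0$ is a GOE matrix with its diagonal removed. Two such Gaussian laws can be made equal by adding to each an independent Gaussian matrix with covariance $o(1/n)$. These added matrices, and the GOE diagonal, have norm $o_P(1)$.

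Apply (a) with $v=O(1)$, $v_*=O(n^{-1/2})$, $L=O(\sqrt{n/T})$ and $t=2\log n$. Then apply (b) on $\mathbf 1^\perp$. For each fixed $\theta$ near zero,
$$\lambda_{\max}(X+\theta\bar x\bar x^\top)\to\gamma+1/\gamma\quad\text{in probability},\qquad\gamma=\sqrt{\lambda_E}+\theta.$$
The left side is convex in $\theta$, with subgradient $\langle u,\bar x\rangle^2$ at zero. This subgradient therefore converges to $1-1/\lambda_E$. Finally, $\|\bar x-x/\sqrt n\|\to0$. ∎

### C.4 Theorem 4

Put $\ell=\binom s2$ and $T_s=n^{2s/(s+1)}$, which is $o(n^2)$. Replace three votes by $\ell$ votes throughout, and take batches with $B\gg T_s$. Only two counts change.

**The count in Lemma 2.** Suppose one query casts $i\ge2$ specified votes spanning $j$ items. Then $3\le j\le s$ and
$$i-1\le\binom j2-1\le\frac{(j-2)(s+1)}2.\tag{C.1}$$
Relative to distinct indices, and for $k\le n^2$, this group contributes a factor
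$$O\big(n^{2-j}(k/n^2)^{1-i}\big)=O\big((T_s/k)^{(s+1)(j-2)/2}\big).$$
So $n^3/k^2$ is replaced by a fixed finite sum of powers of $T_s/k$, each with exponent at least 2. The resulting logarithms sum over $k$ to $O(T_s)=o(B)$.

**Isolation.** Now require that each pair of the query have one vote and lie in only one $s$-clique. Put $\omega=n^{-2/(s+1)}$ and assume $T=o(T_s)$. By (C.1), the expected number of queries containing $i\ge1$ specified pairs that span $j$ items is $O(Tn^{-j})=o(\omega^i)$.

A different clique that shares $j'\in[2,s-1]$ items with a given query needs $\ell-\binom{j'}2$ further pairs. Sum over the ways to distribute these pairs among other queries. The expected number of such cliques is
$$o\big(n^{s-j'}\omega^{\ell-\binom{j'}2}\big)=o\big(n^{(s-j')(2-j')/(s+1)}\big)=o(1).$$
A repeated pair has probability $O(T/n^2)=o(1)$. So each query is isolated with probability $1-o(1)$, and the information argument of Section C.2 applies. ∎
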